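# A Short Proof of the Convergence of Iterative Scaling for Bregman Distances

Claude

*Autonomous unpublished manuscript*

**Abstract** — We give a short, self-contained proof of the theorem of Lafferty, Della Pietra and Della Pietra that iterative scaling converges monotonically to the minimum of a separable convex function under linear constraints. The proof has two steps. First, the decrease in Bregman distance at each iteration is computed exactly, as a sum of Bregman distances that is the same for every feasible point. Then one passage to the limit shows that every cluster point is both feasible and optimal. No auxiliary function, duality theorem or theory of projections is used. The argument covers solutions on the boundary, infinite parameter updates, and functions such as the Burg entropy that are infinite at zero.

## 1 Introduction

In this paper we give a direct proof of the main result of Lafferty, Della Pietra and Della Pietra [11, Theorem 7], the monotone convergence of iterative scaling for *Bregman distances* [1]. Their algorithm extends the procedures of [8] and [9] beyond the Kullback-Leibler divergence. The proof they outline rests on three results: a duality theorem, a convergence theorem for auxiliary functions, and the construction of such a function. This method is carried out for the Kullback-Leibler divergence in [9] and developed further in [6, 10].

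Two other approaches are closer to ours. Csiszár [7] interprets the Darroch-Ratcliff procedure [8] as alternating projections in a space indexed by pairs of a constraint and a coordinate, and then invokes a convergence theorem for projections. Censor and Elfving [4] use a related product space for Bregman distances. Byrne [2] treats the Darroch-Ratcliff iteration directly, including inconsistent constraints, which do not arise here. His argument, as presented in [3, Section 10], uses two Pythagorean identities, the log-sum inequality, and the fact that cluster points are fixed by the update map. It is specific to the Kullback-Leibler divergence with normalized columns, where the update has a closed form.

Our proof works with the numbers $z_{ji}$ that already appear in the equations solved by the algorithm. One may think of $z_{ji}$ as the value that constraint $j$ proposes for coordinate $i$. The new iterate $q'$ is a mean of these proposals, with weights $A_{j|i}$, and for every feasible $p$,

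$$B_F(p,q)-B_F(p,q')=\sum_{i,j}A_{j|i}\,\bigl[B_f(q'_i,z_{ji})+B_f(z_{ji},q_i)\bigr].$$

This identity replaces all three results used in [11]. The right side is nonnegative, which gives monotonicity. It tends to zero, which makes cluster points feasible. It does not involve $p$, which makes them optimal. We need neither the log-sum inequality nor continuity of the update map, and the existence of the optimum is a conclusion of the argument.

The ingredients have precedents. The identity comes from two uses of the three-point identity [5], and in the product space of [4, 7] it would be a sum of two Pythagorean relations. Identifying the limit by telescoping a decrease that does not depend on $p$ is the device of [3, Section 10.6]. Our contribution is to obtain the exact decrease for the general algorithm of [11], and to show that it yields the whole theorem with no further machinery or hypotheses.

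## 2 Bregman Distance on the Half-Line

Throughout, $f$ is strictly convex and $C^1$ on $(0,\infty)$, and $f'(t)\to-\infty$ as $t\to0$. We put $f'(0)=-\infty$ and $f(0)=\lim_{t\to0}f(t)$, which may be finite or $+\infty$. We use the convention $(-\infty)\cdot0=0$. For $x\ge0$ and $y>0$ let

$$B_f(x,y)=f(x)-f(y)-f'(y)(x-y),$$

and set $B_f(0,0)=0$ and $B_f(x,0)=\infty$ for $x>0$. By strict convexity $B_f(x,y)\ge0$, with equality exactly when $x=y$.

**Lemma 1** *The map $B_f:[0,\infty)^2\to[0,\infty]$ is continuous away from the origin, and $B_f(x,\cdot)$ is continuous on $[0,\infty)$ whenever $f(x)<\infty$.*

*Proof:* Only $y\to0$ needs attention. For $0<y<x/2$,

$$B_f(x,y)=\int_y^x\bigl(f'(t)-f'(y)\bigr)\,dt\ \ge\ \frac x2\bigl(f'(x/2)-f'(y)\bigr),$$

which tends to $\infty$ as $y\to0$ and $x$ tends to a positive limit. If $f(0)<\infty$, then for small $y$ we have $f'(y)<0$, and so $0\le B_f(0,y)\le f(0)-f(y)\to0$. □

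The derivative $f'$ is an increasing homeomorphism from $[0,\infty)$ onto $[-\infty,m)$, where $m=\sup f'$ may be finite.

**Definition 2** *For $y\ge0$ and $\alpha\in[-\infty,\infty)$ with $f'(y)+\alpha<m$, define $\alpha\circ y$ by*

$$f'(\alpha\circ y)=f'(y)+\alpha .$$

This is the transform $\circ_f$ of [11], with the sign used in the proof of Lemma 2 there. The opposite sign negates the parameters below and gives the same iterates.

If $u=\alpha\circ y$ and $B_f(x,u)<\infty$, we have the *three-point identity*

$$B_f(x,y)=B_f(x,u)+B_f(u,y)+\alpha\,(x-u).\tag{1}$$

For $u>0$ this follows by expanding the definitions. For $u=0$ we must have $x=0$, and both sides equal $B_f(0,y)$.

## 3 The Optimization Problem

For $p,q\in[0,\infty)^r$ let $F(p)=\sum_if(p_i)$ and $B_F(p,q)=\sum_iB_f(p_i,q_i)$, and let $\Delta$ be the set on which $F$ is finite. Fix a reference distribution $\tilde p\in\Delta$ and an $n\times r$ matrix $A$ with entries $A_{ji}\ge0$. Put $b=A\tilde p$. The problem is to minimize $F$ over

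$$\mathcal P=\{p\in\Delta\mid Ap=b\}.$$

As in [11], we are given a default distribution $q_0$ with $\nabla F(q_0)=0$. Thus $q_0$ is positive and $B_F(p,q_0)=F(p)-F(q_0)$.

Let $A_i^\sharp=\sum_jA_{ji}$. If $A_i^\sharp=0$, then coordinate $i$ is unconstrained, and the algorithm leaves it at its initial value, the minimizer of $f$. We discard such coordinates and put $A_{j|i}=A_{ji}/A_i^\sharp$, so that $\sum_jA_{j|i}=1$. From now on, pairs $(j,i)$ range only over those with $A_{ji}>0$.

Call $q\in[0,\infty)^r$ *admissible* if $B_F(p,q)<\infty$ for all $p\in\mathcal P$, that is, if every $p\in\mathcal P$ vanishes wherever $q$ does. The point $q_0$ is admissible. Every admissible $q$ lies in $\Delta$, since $q_i=0$ implies $f(q_i)=f(\tilde p_i)<\infty$.

## 4 Convergence of Iterative Scaling

**Algorithm 3 (Iterative Scaling [11])**

*Start from $q^{(0)}=q_0$. Given $q=q^{(k)}$, form $q'=q^{(k+1)}$ as follows.*

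1. *For each $j$, find $\gamma_j\in[-\infty,\infty)$ such that*
$$\sum_iA_{ji}\,z_{ji}=b_j,\qquad\text{where}\quad z_{ji}=(\gamma_jA_i^\sharp)\circ q_i .\tag{2}$$
2. *For each $i$, set $q'_i=\bigl(\sum_j\gamma_jA_{ji}\bigr)\circ q_i$.*

When $b_j=0$ we take $\gamma_j=-\infty$. This is the only solution of (2) unless $q$ already vanishes on the support of row $j$, in which case $\gamma_j$ has no effect.

**Theorem 4** *Algorithm 3 is well defined, $F$ has a unique minimizer $q_\star$ on $\mathcal P$, and $q^{(k)}\to q_\star$. For every $p\in\mathcal P$, and in particular for $p=\tilde p$, the distance $B_F(p,q^{(k)})$ decreases monotonically to $B_F(p,q_\star)$.*

We first check that a step can be carried out, and then compute its effect. Let $M=\max_{j,i}b_j/A_{ji}$.

**Lemma 5** *If $q$ is admissible, then $q'$ is well defined and admissible, and all $z_{ji}$ and $q'_i$ lie in $[0,M]$.*

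*Proof:* If $b_j>0$, then $A_{ji}\tilde p_i>0$ for some $i$, and $q_i>0$ for this $i$. As $\gamma_j$ runs from $-\infty$ through the interval on which all terms of (2) are defined, their sum therefore increases continuously and strictly from $0$ to $\infty$. So $\gamma_j$ exists and is unique and finite. For every $j$, equation (2) gives $z_{ji}\le M$. By Definition 2,

$$f'(q_i)+\sum_j\gamma_jA_{ji}=\sum_jA_{j|i}\,f'(z_{ji})\le f'(M),\tag{3}$$

so $q'_i$ exists and is at most $M$. Finally, if $q'_i=0$, then either $q_i=0$, or $A_{ji}>0$ for some $j$ with $b_j=0$. In both cases $p_i=0$ for all $p\in\mathcal P$. □

**Lemma 6** *If $q$ is admissible and $p\in\mathcal P$, then*

$$B_F(p,q)-B_F(p,q')=\sum_{i,j}A_{j|i}\,\bigl[B_f(q'_i,z_{ji})+B_f(z_{ji},q_i)\bigr].\tag{4}$$

*Proof:* The distances $B_f(p_i,q'_i)$ and $B_f(q'_i,z_{ji})$ are finite, because $q'$ is admissible and $z_{ji}=0$ forces $q'_i=0$ by (3). Thus (1) gives

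$$\begin{aligned}
B_f(p_i,q_i)&=B_f(p_i,q'_i)+B_f(q'_i,q_i)+\sum_j\gamma_jA_{ji}\,(p_i-q'_i),\\
B_f(q'_i,q_i)&=B_f(q'_i,z_{ji})+B_f(z_{ji},q_i)+\gamma_jA_i^\sharp\,(q'_i-z_{ji}).
\end{aligned}$$

If $\gamma_j=-\infty$, then $b_j=0$ and $p_i=q'_i=z_{ji}=0$, so an infinite parameter only multiplies zero. Since $B_f(p_i,q_i)<\infty$, all terms are finite.

Average the second equation over $j$ with the weights $A_{j|i}$, substitute it into the first, and sum over $i$. This gives (4), because the terms containing $\gamma$ add up to

$$\sum_j\gamma_j\sum_iA_{ji}\,(p_i-z_{ji})=\sum_j\gamma_j\,(b_j-b_j)=0.\qquad\square$$

*Proof of Theorem 4:* By Lemma 5 the sequences $q^{(k)}$ and $z_{ji}^{(k)}$ are well defined and bounded. By (4), $B_F(p,q^{(k)})$ is nonincreasing for each $p\in\mathcal P$. It is finite and nonnegative, so its decrements tend to zero, and hence

$$B_f\bigl(z_{ji}^{(k)},q_i^{(k)}\bigr)\to0 .$$

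Let $\bar q$ be any cluster point of $q^{(k)}$. Choose a subsequence along which $q^{(k)}\to\bar q$ and each $z_{ji}^{(k)}$ has a limit $\bar z_{ji}$. By Lemma 1, either $\bar z_{ji}=\bar q_i=0$ or $B_f(\bar z_{ji},\bar q_i)=0$. In both cases $\bar z_{ji}=\bar q_i$, and (2) becomes $A\bar q=b$. Lemma 1 also gives $B_F(p,\bar q)\le B_F(p,q_0)<\infty$ for all $p\in\mathcal P$. So $\bar q$ is admissible, and therefore $\bar q\in\mathcal P$.

The decrement (4) is thus the same for $\bar q$ as for any other $p\in\mathcal P$. Consequently, for all $k$,

$$B_F(p,q^{(k)})-B_F(\bar q,q^{(k)})=B_F(p,q_0)-B_F(\bar q,q_0)=F(p)-F(\bar q).$$

Passing to the limit along the subsequence, again by Lemma 1, we obtain

$$B_F(p,\bar q)=F(p)-F(\bar q)\qquad\text{for all }p\in\mathcal P.\tag{5}$$

The left side is positive unless $p=\bar q$, so $\bar q$ is the unique minimizer $q_\star$ of $F$ on $\mathcal P$. The bounded sequence $q^{(k)}$ has no other cluster point, so it converges to $q_\star$. Finally, $B_F(p,q^{(k)})\to B_F(p,q_\star)$ by Lemma 1. □

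Note that boundedness came from the proposals $z_{ji}$. The usual theory of Bregman projections instead assumes that the sublevel sets of $B_f(x,\cdot)$ are bounded, and this can fail under the hypotheses of [11]. For example, if $f(t)=t+e^{-\sqrt t}$, then $B_f(x,y)\to e^{-\sqrt x}$ as $y\to\infty$.

## 5 Duality

The feature selection procedure of [11] uses a second description of $q_\star$, as the best approximation to $\tilde p$ in the closure $\bar{\mathcal Q}\subset\Delta$ of the family

$$\mathcal Q=\{q\in(0,\infty)^r\mid\nabla F(q)=\lambda^\top A\ \text{ for some }\lambda\in\mathbf R^n\}.$$

This well-known fact played no part in the proof above, and it now follows from it.

**Corollary 7** *The limit $q_\star$ lies in $\bar{\mathcal Q}$, and for all $p\in\mathcal P$ and $q\in\bar{\mathcal Q}$,*

$$B_F(p,q)=B_F(p,q_\star)+B_F(q_\star,q).$$

*In particular, $q_\star$ is the unique minimizer of $B_F(\tilde p,\cdot)$ on $\bar{\mathcal Q}$.*

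*Proof:* We have $\nabla F(q^{(k)})=\lambda^\top A$, where $\lambda$ is the sum of the first $k$ vectors $\gamma$. Replacing any entries $-\infty$ of $\lambda$ by $-t$ gives, for large $t$, points of $\mathcal Q$ that tend to $q^{(k)}$ as $t\to\infty$. Hence every $q^{(k)}$ lies in $\bar{\mathcal Q}$, and so does $q_\star$. For $q\in\mathcal Q$ with $\nabla F(q)=\lambda^\top A$, equation (5) gives

$$B_F(p,q)-B_F(q_\star,q)=F(p)-F(q_\star)-\lambda^\top A\,(p-q_\star)=B_F(p,q_\star).$$

Lemma 1 extends the stated identity from $\mathcal Q$ to $\bar{\mathcal Q}$. Taking $p=\tilde p$ gives the last assertion. □

## References

[1] L.M. Bregman, "The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming," *USSR Computational Mathematics and Mathematical Physics*, **7**, 200–217, 1967.

[2] C.L. Byrne, "Iterative image reconstruction algorithms based on cross-entropy minimization," *IEEE Trans. Image Processing*, **2**, 96–103, 1993.

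[3] C.L. Byrne and J.S. Lee, "Alternating minimization, proximal minimization and optimization transfer are equivalent," arXiv:1512.03034, 2015.

[4] Y. Censor and T. Elfving, "A multiprojection algorithm using Bregman projections in a product space," *Numerical Algorithms*, **8**, 221–239, 1994.

[5] G. Chen and M. Teboulle, "Convergence analysis of a proximal-like minimization algorithm using Bregman functions," *SIAM J. Optim.*, **3**, 538–543, 1993.

[6] M. Collins, R.E. Schapire, and Y. Singer, "Logistic regression, AdaBoost and Bregman distances," *Machine Learning*, **48**, 253–285, 2002.

[7] I. Csiszár, "A geometric interpretation of Darroch and Ratcliff's generalized iterative scaling," *Ann. Statist.*, **17**, 1409–1413, 1989.

[8] J. Darroch and D. Ratcliff, "Generalized iterative scaling for log-linear models," *Ann. Math. Statist.*, **43**, 1470–1480, 1972.

[9] S. Della Pietra, V. Della Pietra, and J. Lafferty, "Inducing features of random fields," *IEEE Trans. Pattern Analysis and Machine Intell.*, **19**, 380–393, 1997.

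[10] S. Della Pietra, V. Della Pietra, and J. Lafferty, "Duality and auxiliary functions for Bregman distances," Technical Report CMU-CS-01-109, Carnegie Mellon University, 2002.

[11] J. Lafferty, S. Della Pietra, and V. Della Pietra, "Statistical learning algorithms based on Bregman distances," in *Proceedings of the Canadian Workshop on Information Theory*, 1997.
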